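\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbb I_{\{#1\}}}

\title{Matrix Partial Balance for Rings of Queues\\ with Stochastic Service Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a ring of queues with stochastic service rates, two partial balance equations are known to give a product form at steady state. We replace them by two matrix equations, which still involve one queue at a time and give invariant weights in matrix product form. We also prove the converse, for identical or periodically arranged queues with finitely many states per number of clients: a trace of finite matrices which is invariant on all long rings comes from a solution of these equations. The extension is strict at every size. For each $d\ge2$ we construct queues whose steady state can be written with $d\times d$ matrices and not with smaller ones. These queues obey Burke's theorem for a family of non-Poisson renewal inputs, and their fundamental diagram is explicit. By contrast, the two-speed acceleration/braking exclusion process with one empty site needs matrices whose size diverges with the length of the ring.
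\end{abstract}

\section{Introduction}

Single-lane traffic on a ring can often be described by a closed tandem of queues, in which cars are servers and empty sites are clients. Acceleration and braking then make the service rates random. To compute the fundamental diagram (FD), which relates flow to density, one needs the steady state of this network. Furtlehner, Lasgouttes and Samsonov~\cite[Theorem~3.1]{FLS} showed that it is a product of one-queue weights when each queue, fed by a Poisson process, satisfies two partial balance equations.

Their condition is a form of quasi-reversibility~\cite{Kelly}, and product forms themselves are well understood: Chao, Miyazawa, Serfozo and Takada~\cite{CMST} gave necessary and sufficient conditions for them in general Markov networks. To go further one has to allow correlations between queues.

The usual tool is the matrix product ansatz~\cite{DEHP}, where invariance follows from a telescoping identity on two neighbouring sites~\cite{HSP,KS}. It has been applied to unbounded occupation numbers with rates that depend on the neighbours~\cite{CM}. For finite local state spaces, Garre Rubio, Moln\'ar, Schuch and Verstraete~\cite{GMSV} recently proved that the telescoping identity is necessary when the matrix product is injective, and Wang, Gotta and Moudgalya~\cite{WGM} treated the block-injective case. These results do not give a condition on an isolated queue. Nor do they say whether any tandem without product form can be solved with finite matrices.

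We answer both questions. Theorem~\ref{th:main} gives two matrix equations on an isolated queue, whose scalar case is the condition of~\cite{FLS}. They are sufficient for a trace of matrices to be invariant on any ring. They are also necessary, with no injectivity assumption, if finite matrices are to give invariant weights on all long rings of identical or periodically arranged queues. Theorem~\ref{th:clock} shows that each matrix size brings new solvable queues. These queues carry a small clock. Zero-range processes with clocks were studied in~\cite{HMS}, but the variant solved there has a product measure and clocks which depend on the neighbouring sites.

Section~\ref{sec:tandem} defines the networks, states the main theorem and derives an output theorem from the matrix equations. Section~\ref{sec:clock} constructs the new queues, and Section~\ref{sec:fd} computes their FD. In Section~\ref{sec:ab} we show that the acceleration/braking model of~\cite{FLS} is out of reach of finite matrices. The converse is proved in Appendix~\ref{app:conv}.

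\section{Rings of queues with internal states}\label{sec:tandem}
\subsection{Definition of the network}

A queue has a state space $E$, and $n(z)\ge0$ is the number of clients in state $z$. We assume that each level $\{z:n(z)=n\}$ is finite. Three matrices indexed by $E$ specify the dynamics.
\begin{itemize}
\item $A(z,z')$ is the probability that an arrival changes $z$ into $z'$. Here $n(z')=n(z)+1$, and $A\one=\one$, where $\one$ is the column of ones.
\item $D(z,z')$ is the rate of a departure leading to $z'$, with $n(z')=n(z)-1$. The service rate is $\mu(z)=\sum_{z'}D(z,z')$.
\item $Q(z,z')$, $z'\ne z$, is the rate of an internal transition, with $n(z')=n(z)$. The diagonal is fixed by $(Q+D)\one=0$.
\end{itemize}
In the notation of~\cite{FLS}, these rates are $p^+$, $\mu p^-$ and $q^0$. A ring has $L\ge2$ queues, possibly different, and clients go from $i$ to $i+1$ modulo $L$. Its generator is
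\[
\mathcal G=\sum_{i=1}^L\bigl(Q_i+D_i\otimes A_{i+1}\bigr),
\]
and it conserves the total number $N$ of clients. A complex weight $W$ on the configurations is \emph{invariant} if $W\mathcal G=0$ for every $N$.

If $M$ is a function on $E$ with scalar or matrix values, we write
\[
(MD)(z)=\sum_{z'}M(z')D(z',z),
\]
and likewise for $MA$ and $MQ$. The conditions of~\cite{FLS} on the one-queue law $\pi$ then read
\begin{equation}\label{eq:scalar}
\pi D=\lambda\pi,\qquad \pi Q+\lambda\,\pi A=0 .
\end{equation}

\subsection{Matrix product form at steady state}

Attach to the link $(i,i+1)$ three finite complex matrices $J_i,K_i,\Lambda_i$ of the same format. Attach to each state $z$ of queue $i$ a matrix $M_i(z)$ such that $J_{i-1}M_i(z)J_i$ is defined. The \emph{matrix partial balance} equations are the following identities between functions of $z$:
\begin{align}
(M_iD_i)J_i&=M_i\Lambda_i,\label{eq:B1}\\
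J_{i-1}(M_iQ_i)J_i+\Lambda_{i-1}(M_iA_i)J_i&=K_{i-1}M_iJ_i-J_{i-1}M_iK_i.\label{eq:B2}
\end{align}
The associated weight is
\begin{equation}\label{eq:W}
W(z_1,\dots,z_L)=\Tr\bigl[M_1(z_1)J_1\,M_2(z_2)J_2\cdots M_L(z_L)J_L\bigr].
\end{equation}
For identical queues and $J=I$ the equations reduce to
\begin{equation}\label{eq:reg}
MD=M\Lambda,\qquad MQ+\Lambda(MA)=KM-MK .
\end{equation}

\begin{theo}\label{th:main}
(i) If \eqref{eq:B1} and \eqref{eq:B2} hold at every queue, then $W$ is invariant. Suppose also that the ring with $N$ clients has a unique steady state, and that the sum $Z_{L,N}$ of $W$ over its configurations is not zero. Then the steady state is $W/Z_{L,N}$.

(ii) Conversely, take $p\ge1$ queues and finite matrices $X_i(z)$, with $i$ read modulo $p$. Suppose that for every large $m$ the weight
\[
\Tr\bigl[X_1(z_1)X_2(z_2)\cdots X_{mp}(z_{mp})\bigr]
\]
is invariant on the ring made of $m$ copies of these $p$ queues. Then \eqref{eq:B1} and \eqref{eq:B2} have a $p$-periodic solution whose weights \eqref{eq:W} equal these traces for every $m$.

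(iii) In (ii), let $p=1$ and let $X$ be of size $d\times d$. The solution can be chosen so that $M(z)J$ has size at most $d$. If the formal series $T(x)=\sum_zx^{n(z)}X(z)$ has a nonzero determinant, it can be chosen with $J=I$, so that \eqref{eq:reg} holds.
\end{theo}

\begin{proof}
We prove (i) here, by the telescoping argument of~\cite{DEHP,HSP}. Parts (ii) and (iii) are proved in Appendix~\ref{app:conv}.

The operator $Q_i$ replaces $M_i$ by $M_iQ_i$ inside the trace. The operator $D_{i-1}\otimes A_i$ replaces $M_{i-1}J_{i-1}M_i$ by
\[
(M_{i-1}D_{i-1})J_{i-1}(M_iA_i)=M_{i-1}\Lambda_{i-1}(M_iA_i),
\]
where we used \eqref{eq:B1}. Together, these two operators replace $J_{i-1}M_iJ_i$ by the left-hand side of \eqref{eq:B2}. Let $W^{(i)}$ be the trace \eqref{eq:W} with $J_i$ replaced by $K_i$. Then
\[
W\mathcal G=\sum_{i=1}^L\bigl(W^{(i-1)}-W^{(i)}\bigr)=0 .
\]
A finite chain with a unique steady state has a one-dimensional space of invariant vectors, which gives the last claim.
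\end{proof}

The theorem of~\cite{FLS} is the case $J_i=1$, $K_i=0$, $\Lambda_i=\lambda$ of (i). The proof of invariance also applies to countable levels when the series converge absolutely, as they do in that case. For $d=1$, part (iii) says that \eqref{eq:scalar} is necessary, in agreement with~\cite{CMST}.

\subsection{The departure process}

The rate $\lambda$ in \eqref{eq:scalar} describes a Poisson flow. The pair $(K,\Lambda)$ plays the same role for a \emph{Markovian arrival process}. This is a finite irreducible Markov chain, whose transitions from $\ell$ to $j$ occur at rate $\Lambda_{j\ell}$ with an arrival and, if $j\neq\ell$, at rate $-K_{j\ell}$ without one. The diagonal of $K$ is fixed by $\one^T(\Lambda-K)=0$. Let the column $y$ be the stationary law of this chain.

\begin{prop}\label{pr:burke}
Let a queue with bounded rates be fed by such a process, and suppose that some state of the joint chain is accessible from all the others. Let $M$ be a real solution of \eqref{eq:reg} such that $T=\sum_zM(z)$ converges absolutely and $\one^TTy\ne0$. Then the joint chain has the stationary law $M(z)y/(\one^TTy)$, and under it the departure process has the same law as the arrival process.
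\end{prop}

\begin{proof}
The argument is an intertwining in the sense of~\cite{RP}. Write the joint law as a column-valued function $f$ on $E$. Its forward equation is $f'=\mathcal Bf+fD$, where $\mathcal Bf=-Kf+\Lambda(fA)+fQ$. By \eqref{eq:reg}, for every column $u$,
\[
\mathcal B(Mu)=-MKu,\qquad (Mu)D=M\Lambda u .
\]
So $My$ is a summable invariant signed measure. Its positive and negative parts are invariant too, and by uniqueness it is a multiple of the stationary law. The same two identities show that the density for the departures in $[0,t]$ to occur exactly at $t_1<\dots<t_m$ is
\[
\frac{\one^TT\,e^{-K(t-t_m)}\Lambda\cdots\Lambda e^{-Kt_1}y}{\one^TTy}.
\]
Summing \eqref{eq:reg} over $z$ shows that $T$ commutes with $\Lambda-K$. Hence $\one^TT$ is a left null vector of $\Lambda-K$, and so a multiple of $\one^T$. The density is therefore that of the arrivals.
\end{proof}

\section{Solvable queues with a clock}\label{sec:clock}

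In the generalized last passage percolation of Casse~\cite{Casse}, explicit invariant laws are obtained by letting a waiting time depend on the difference between two earlier event times. This suggests a server whose speed depends on how long it has been idle. We build such a server with finitely many states per level.

\subsection{Model definition}

Fix $d\ge2$ and the following data: a column $s$ of $d$ positive speeds; a $d\times d$ matrix $S$ with positive off-diagonal entries and $S\one=-s$; a probability row $\beta$; and a rate $\theta>0$. They define a phase-type variable $\sigma$~\cite{Neuts} with density $h(t)=\beta e^{St}s$, and we put
\[
F(\xi)=\mathbb E\,e^{\xi\sigma}=\sum_{m\ge0}w_m\xi^m,\qquad
w_m=\frac{\mathbb E\,\sigma^m}{m!}=\beta(-S)^{-m}\one>0 .
\]
By the Perron--Frobenius theorem, the eigenvalue $-k$ of $S$ with largest real part is real and simple. Let $\pi>0$ and $r>0$ be its left and right eigenvectors, with $\pi\one=\pi r=1$. Then $k=\pi s>0$, and $F$ is finite on $[0,k)$ with a pole at $k$. The matrix
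\[
G=S+kI+(s-k\one)\pi
\]
satisfies $G\one=0$ and $\pi G=0$.

Next consider the functions
\[
b_c(t)=\frac{\theta^c}{(t+\theta)^{c+1}}\quad(0\le c\le d-2),\qquad
b_{d-1}(t)=\frac{\theta^{d-1}}{t(t+\theta)^{d-1}} .
\]
They form a basis of the fractions $P(t)/(t(t+\theta)^{d-1})$ with $\deg P<d$. We can thus define real numbers $\chi_c$ by
\begin{equation}\label{eq:chi}
\sum_c\chi_cb_c(t)=\frac{C\det(tI+S)}{(t-k)\,t\,(t+\theta)^{d-1}},
\end{equation}
where $C$ is chosen so that the value at $t=k$ is $1/k$. Set
\[
\nu_c=\pi+\frac{\chi_c}{\beta r}(\beta-\pi).
\]
We assume that
\begin{equation}\label{eq:pos}
G_{j\ell}>0\ \text{ for }j\ne\ell,\qquad \nu_c\ge0\ \text{ for all }c .
\end{equation}
The first condition holds if the off-diagonal entries of $S$ exceed $\max s-\min s$. The second holds for all $\beta$ near $\pi$, because $\chi$ does not depend on $\beta$.

The states of the queue are $(0,j)$ and $(n,j,c)$, with $n\ge1$, a phase $j\in\{1,\dots,d\}$ and a clock $c\in\{0,\dots,d-1\}$. An arrival keeps the phase and sets the clock to $0$. The other transitions are
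\begin{align*}
(n,j,c)&\to(n,\ell,c) &&\text{at rate }S_{j\ell}, &&\ell\ne j,\\
(n,j,c)&\to(n,j,c+1) &&\text{at rate }\theta, &&c<d-1,\\
(n,j,c)&\to(n-1,\ell,c) &&\text{at rate }s_j\beta_\ell, &&n\ge2,\\
(1,j,c)&\to(0,\ell) &&\text{at rate }s_j\nu_c(\ell),\\
(0,j)&\to(0,\ell) &&\text{at rate }G_{j\ell}, &&\ell\ne j.
\end{align*}
In traffic terms, a car draws a new speed after each move. If the move closes the gap ahead, the draw depends on the time elapsed since the car in front last moved.

\subsection{Steady state}

Let $e_j$ be the coordinate columns, and put
\[
K=-S^T,\qquad \Lambda=\beta^Ts^T,\qquad v_c=b_c(K)\beta^T,
\]
\begin{equation}\label{eq:M}
M(n,j,c)=v_ce_j^T,\qquad M(0,j)=\pi_jK^{-1}+k^{-1}\pi^T(e_j-\pi_j\one)^T .
\end{equation}

\begin{theo}\label{th:clock}
Assume \eqref{eq:pos}.

(i) The matrices \eqref{eq:M} solve \eqref{eq:reg}. For all $L\ge2$ and $N\ge1$, the ring of such queues has the unique steady state $\Tr[M(z_1)\cdots M(z_L)]/Z_{L,N}$.

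(ii) For $0<\xi<k$, feed one queue with the stationary renewal process of interarrival density $e^{\xi t}h(t)/F(\xi)$. It has a stationary regime, in which the departure process has the same law as the input.

(iii) For every $d\ge2$ the data can be chosen so that $h$ is not exponential and, for $L=N=4d-2$, the steady state is not the trace of any product of matrices with fewer than $d$ rows and columns, even site-dependent ones.
\end{theo}

\begin{proof}
(i) The definition of $b_c$ gives
\begin{equation}\label{eq:v}
Kv_c=\ind{c=0}\beta^T+\theta\ind{c>0}v_{c-1}-\theta\ind{c<d-1}v_c,\qquad
\sum_cv_c=K^{-1}\beta^T .
\end{equation}
By \eqref{eq:chi} and the Cayley--Hamilton theorem, $\sum_c\chi_cb_c(K)$ is annihilated by $K-kI$ on both sides. It is therefore a multiple of $\pi^Tr^T$, and applying it to $\pi^T$ shows that the factor is $1/k$. Hence
\begin{equation}\label{eq:nu}
\sum_c\nu_c(\ell)v_c=\pi_\ell K^{-1}\beta^T+k^{-1}(\beta_\ell-\pi_\ell)\pi^T=M(0,\ell)\beta^T .
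\end{equation}

We check the first equation of \eqref{eq:reg}. For $n\ge1$ both sides equal $\beta_\ell v_cs^T$ at $(n,\ell,c)$. At $(0,\ell)$ the left side is $\sum_c\nu_c(\ell)v_cs^T$, which is $M(0,\ell)\Lambda$ by \eqref{eq:nu}.

For the second equation, let $n\ge1$. The matrix $(MA)(n,\ell,c)$ vanishes if $c>0$. If $c=0$, it is $M(0,\ell)$ for $n=1$ and $K^{-1}\beta^Te_\ell^T$ for $n\ge2$. Since $s^TK^{-1}=\one^T$ and $\pi s=k$, multiplying either matrix by $s^T$ on the left gives $e_\ell^T$. Therefore
\begin{align*}
\Lambda(MA)(n,\ell,c)&=\ind{c=0}\beta^Te_\ell^T,\\
(MQ)(n,\ell,c)&=-v_ce_\ell^TK+\theta\bigl(\ind{c>0}v_{c-1}-\ind{c<d-1}v_c\bigr)e_\ell^T .
\end{align*}
By \eqref{eq:v} the sum is $KM-MK$. At level $0$ we have $MA=0$. Using $K\pi^T=k\pi^T$ and then $\pi G=0$,
\begin{align*}
KM(0,\ell)-M(0,\ell)K&=k^{-1}\pi^T\bigl[(S+kI)(e_\ell-\pi_\ell\one)\bigr]^T\\
&=k^{-1}\pi^T(Ge_\ell)^T=(MQ)(0,\ell).
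\end{align*}
This proves \eqref{eq:reg}.

From any configuration one can bring all clients to queue $1$, run its clock to $d-1$ and set every phase to $1$. The steady state is thus unique. The sums $T_n$ of $M$ over the levels are
\begin{equation}\label{eq:T}
T_0=K^{-1},\qquad T_n=K^{-1}\beta^T\one^T\quad(n\ge1).
\end{equation}
Call \emph{jam} of size $m$ a nonempty queue followed by exactly $m-1$ empty ones. By \eqref{eq:T}, for $N\ge1$,
\begin{equation}\label{eq:jam}
\Tr[T_{n_1}\cdots T_{n_L}]=\prod_{\text{jams}}\one^TK^{-m}\beta^T=\prod_{\text{jams}}w_m>0 .
\end{equation}
So $Z_{L,N}>0$, and Theorem~\ref{th:main}(i) applies.

(ii) Let $x=1/F(\xi)<1$, and let $\Gamma$ be the diagonal matrix of the positive column $x(-S-\xi I)^{-1}s$. Equations \eqref{eq:reg} are also satisfied by
\[
K'=\Gamma(K-\xi I)\Gamma^{-1},\qquad \Lambda'=x\Gamma\Lambda\Gamma^{-1},\qquad
M'(z)=x^{n(z)}\Gamma M(z)\Gamma^{-1}.
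\]
The pair $(K',\Lambda')$ describes the renewal process with initial law $\beta\Gamma$, subgenerator $\Gamma^{-1}(S+\xi I)\Gamma$ and exit rates $x\Gamma^{-1}s$. Its interarrival density is $xe^{\xi t}h(t)$. The series $\sum_zM'(z)$ converges absolutely, and by \eqref{eq:T} its entries are positive. Every state with an empty queue is accessible, so Proposition~\ref{pr:burke} applies.

(iii) Take distinct speeds, and $S_{j\ell}=q>\max s-\min s$ for all $j\ne\ell$. Then $S=q\one\one^T-\diag(s)-dqI$. The iterates of $\one$ under $S$ span the same space as the entrywise powers of $s$, which is $\mathbb R^d$. As $S$ is symmetric, its spectrum is simple and $\one$ is orthogonal to no eigenvector. The same is true of $\beta=(1-\varepsilon)\pi+\varepsilon\one^T/d$, which satisfies \eqref{eq:pos} for small $\varepsilon>0$. So $h$ is a combination of $d$ distinct exponentials with nonzero coefficients, and the $d^2$ matrices
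\[
B_{i\ell}=K^{-i-1}\beta^T\one^TK^{-\ell},\qquad 0\le i,\ell<d,
\]
form a basis of the $d\times d$ matrices.

Cut the ring into two halves of $2d-1$ queues. For each $(i,\ell)$, choose occupation numbers for one half with $i$ empty queues first, $\ell$ empty queues last, and $2d-1$ clients in between, no queue there being empty. By \eqref{eq:T}, the product of the $T_n$ over this half is a positive multiple of $B_{i\ell}$. The probabilities of the pairs of such patterns form a $d^2\times d^2$ array. Up to positive factors on rows and columns it is $\Tr[B_{i\ell}B_{i'\ell'}]$, which is nonsingular. A trace of matrices with fewer than $d$ rows and columns would give this array rank at most $(d-1)^2$.
\end{proof}

In these queues several states of a level have the same service rate. Appendix~\ref{app:rates} modifies the queues of (iii) so that a nonempty state is determined by the pair $(n,\mu)$, as in~\cite{FLS}.

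\subsection{Special case: two speeds}\label{sec:two}

Take
\[
s=\begin{pmatrix}3\\1\end{pmatrix},\qquad
S=\begin{pmatrix}-4&1\\2&-3\end{pmatrix},\qquad
\beta=\bigl(\tfrac14,\tfrac34\bigr),\qquad\theta=5 .
\]
Then $k=2$, $\pi=(\frac12,\frac12)$, $G_{12}=G_{21}=\frac32$, $\nu_0=(1,0)$ and $\nu_1=(0,1)$. A car which closes its gap becomes fast if its clock reads $0$, and slow otherwise. The matrices are given by $v_0=\frac1{40}(2,4)^T$, $v_1=\frac1{40}(7,9)^T$ and
\[
M(0,1)=\frac1{40}\begin{pmatrix}11&-1\\7&3\end{pmatrix},\qquad
M(0,2)=\frac1{40}\begin{pmatrix}1&9\\-3&13\end{pmatrix}.
\]
For $L=2$ and $N=1$ the stationary weights are proportional to
\[
\begin{array}{c|cccc}
 &(1,1,0)&(1,2,0)&(1,1,1)&(1,2,1)\\\hline
(0,1)&9&13&34&38\\
(0,2)&19&23&44&48
\end{array}
\]
This table has rank two, so product form already fails on the smallest ring.

\section{Fundamental diagram of the clock model}\label{sec:fd}

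The $L$ queues and $N$ clients represent $L$ cars on a road of $L+N$ sites. The density is $\rho=L/(L+N)$, and the mean flow is $\phi=(L+N)^{-1}\sum_i\mathbb E\,\mu(z_i)$.

\begin{prop}
Assume \eqref{eq:pos}, $L\ge2$ and $N\ge1$. Let $Y_\ell$ be the coefficient of $\xi^\ell$ in $F(\xi)^N$. Then
\[
\phi=(1-\rho)\,\frac{Y_{L-1}}{Y_L}.
\]
As $L,N\to\infty$ with limiting density $\rho\in(0,1)$, the flow tends to $(1-\rho)\xi$, where $\xi\in(0,k)$ is the unique solution of
\begin{equation}\label{eq:fd}
\frac{\xi F'(\xi)}{F(\xi)}=\frac{\rho}{1-\rho}.
\end{equation}
\end{prop}

\begin{proof}
Starting from a uniformly chosen empty site, let $m_1,\dots,m_N\ge0$ be the numbers of cars directly behind the successive empty sites. By \eqref{eq:jam} their law is $\prod_iw_{m_i}/Y_L$ on $\{\sum m_i=L\}$. Inserting the service rate of the front car of a jam into the trace changes its factor $w_m$ into $s^TK^{-m}\beta^T=w_{m-1}$. Given the occupation numbers, that car therefore moves at mean rate $w_{m-1}/w_m$. From here the computation is the classical one for zero-range weights~\cite{EH}. Summing over the jams gives $\sum_i\mathbb E\,\mu(z_i)=NY_{L-1}/Y_L$.

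The left side of \eqref{eq:fd} is the mean of the law $w_m\xi^m/F(\xi)$, and it increases from $0$ to $\infty$ on $(0,k)$. Choose $\xi_N$ so that this mean is $L/N$, and let $\Sigma_N$ be a sum of $N$ independent variables with this law. Then
\[
\frac{Y_{L-1}}{Y_L}=\xi_N\,\frac{\mathbb P(\Sigma_N=L-1)}{\mathbb P(\Sigma_N=L)} .
\]
The last ratio tends to $1$ by the local limit theorem, which is uniform for $\xi_N$ in compact subsets of $(0,k)$.
\end{proof}

In Section~\ref{sec:two}, for instance, $F(\xi)=(20-3\xi)/\bigl(2(2-\xi)(5-\xi)\bigr)$.

\section{The acceleration/braking model}\label{sec:ab}

The two-speed exclusion process of~\cite{FLS} is exactly a ring of queues labelled fast or slow, with service rates $\mu_a$ and $\mu_b$. A nonempty slow queue becomes fast at rate $\gamma$, and an empty fast queue becomes slow at rate $\delta$. Arrivals and departures keep the label.

\begin{prop}
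Let the four rates be positive and $N=1$. Let $d_L$ be the least integer such that the steady state is a trace of matrices, possibly site-dependent, with at most $d_L$ rows and columns. Then $d_L\to\infty$. In particular, no fixed finite matrices give the steady state for all $L$ and $N$.
\end{prop}

\begin{proof}
The steady state is unique, since the all-slow configurations are accessible from any other. We view it from the client. For a set $U$ of positive distances, let the row $u_U$ give, for each label of the client's queue, the probability of this label with all the queues at distances in $U$ behind it fast. With the fast label first, put
\[
S_0=\begin{pmatrix}-\mu_a&0\\ \gamma&-\mu_b-\gamma\end{pmatrix},\qquad
\mu=\begin{pmatrix}\mu_a\\ \mu_b\end{pmatrix}.
\]
By stationarity, $u_U(|U|\delta I-S_0)$ is the inflow due to moves of the client. Its total mass is
\[
f_U=u_{U-1}\,\mu\quad\text{if }1\notin U,\qquad
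f_U=\mu_a\,u_{(U\setminus\{1\})-1}\,e_1\quad\text{if }1\in U .
\]
In particular $\delta u_{\{i\}}\one+u_{\{i\}}\mu=u_{\{i-1\}}\mu$ for $2\le i<L$. So $u_{\{i\}}$ decays geometrically in $i$, uniformly in $L$, and the queue which the client enters is slow with probability tending to $1$.

Suppose that $d_L\le d$ for infinitely many $L$, and pass to a subsequence along which every $u_U$ converges. In the limit, $u_U=f_Ue_2^T(|U|\delta I-S_0)^{-1}$. Define the positive numbers
\[
\varphi_\ell=e_2^T(\ell\delta I-S_0)^{-1}\mu,\qquad
\psi_\ell=\mu_ae_2^T(\ell\delta I-S_0)^{-1}e_1 .
\]
For $U=\{i\}\cup\{m+1,\dots,m+\ell\}$ with $1\le i,\ell\le m$, the recursion gives
\[
u_U\mu=\varphi_{\ell+1}^{\,i}\,\varphi_\ell^{\,m-i}\,\psi_0\cdots\psi_\ell\,f_\emptyset,\qquad f_\emptyset>0 .
\]
Now $\varphi_\ell$ is the Laplace transform, at $\ell\delta$, of a non-constant service time. By strict log-convexity the ratios $\varphi_{\ell+1}/\varphi_\ell$ are distinct. The array $(u_U\mu)_{i,\ell}$ is thus a rescaled Vandermonde matrix, of rank $m$. But $i$ concerns only the $m$ queues behind the client, and $\ell$ only the other queues. The trace formula therefore bounds the rank by $d^2$, also in the limit. Taking $m>d^2$ gives a contradiction.
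\end{proof}

\section{Conclusion and perspectives}

Partial balance is the scalar case of a condition on isolated queues which characterizes the finite matrix product weights that are invariant on all long periodic rings. Each matrix size adds new queues, with non-Poisson renewal flows and an explicit FD.

Three questions remain open. Our construction is guaranteed to work only when $\beta$ is near $\pi$, and we do not know which Markovian arrival processes can occur in \eqref{eq:reg}. The converse uses all long rings, and does not describe representations valid on a single one. Finally, the acceleration/braking model is not solved here; it would require a solution of \eqref{eq:B1} and \eqref{eq:B2} by operators of infinite dimension.

\appendix
\section{Complement to Section~\ref{sec:tandem}: proof of the converse}\label{app:conv}

As in~\cite{GMSV}, we test invariance against configurations chosen to isolate a local relation. Combining rings of different lengths replaces the injectivity assumption used there.

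\paragraph{Reductions.}
It is enough to treat $p=1$. Indeed, let $E$ be the disjoint union of the $p$ state spaces, with $A,D,Q$ block diagonal. For a state $z$ of queue $i$, let $X(z)$ be the $p\times p$ block matrix with $X_i(z)$ in position $(i-1,i)$ and zeros elsewhere. The trace of a product vanishes unless the types of the queues follow the cyclic order around the ring, and then it is the given weight. The dynamics preserves types, so these traces are invariant on all long rings. A solution for $E$ restricts to a solution for the $p$ queues.

Assume then that $\Tr[X(z_1)\cdots X(z_L)]$ is invariant for $L\ge L_0\ge2$. Put the $X(z)$ simultaneously in block triangular form with irreducible diagonal blocks, and erase the off-diagonal blocks. This changes neither the traces nor $\det T(x)$. Discard the diagonal blocks on which $X$ vanishes identically; there is none if $\det T\ne0$. If nothing remains, $M=0$ is a solution.

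Let $\mathcal A$ be the span of the nonempty products of the $X(z)$. It is an ideal of the semisimple unital algebra which they generate, and it acts nontrivially on each irreducible block. So it is the whole of that algebra: it contains $I$ and is a direct sum of full complex matrix algebras. We use two standard consequences. The form $\Tr[YZ]$ is nondegenerate on $\mathcal A$, and every derivation of $\mathcal A$ is of the form $Y\mapsto K_1Y-YK_1$.

\paragraph{Invariance in terms of words.}
For a nonempty word $u=z_1\cdots z_m$ on $E$, define elements of $\mathcal A$ by
\begin{align*}
X(u)&=X(z_1)\cdots X(z_m),\\
X^A(u)&=(XA)(z_1)X(z_2)\cdots X(z_m),\\
X^D(u)&=X(z_1)\cdots X(z_{m-1})(XD)(z_m),\\
H(u)&=\sum_{i=1}^mX(z_1)\cdots(XQ)(z_i)\cdots X(z_m)\\
&\quad+\sum_{i=1}^{m-1}X(z_1)\cdots(XD)(z_i)(XA)(z_{i+1})\cdots X(z_m).
\end{align*}
Extend these maps linearly to finite combinations of words. Then $X^A(uv)=X^A(u)X(v)$, $X^D(uv)=X(u)X^D(v)$ and
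\begin{equation}\label{eq:H}
H(uv)=H(u)X(v)+X(u)H(v)+X^D(u)X^A(v).
\end{equation}
Invariance at the configuration $uv$ reads
\begin{equation}\label{eq:inv}
\Tr\bigl[H(uv)+X^A(u)X^D(v)\bigr]=0,
\end{equation}
the last term coming from the link which closes the ring. By linearity this holds whenever all the words in $uv$ have length at least $L_0$.

Choose a combination $\omega$ of words with $X(\omega)=I$. Replacing $\omega$ by a power, we may assume that all its words have length at least $L_0$. Put $\alpha=X^A(\omega)$, $\Lambda_0=X^D(\omega)$, $\eta=H(\omega)$ and
\[
\widehat H(u)=H(u)+X^D(u)\alpha+\Lambda_0X^A(u)+\eta X(u).
\]
We have $X^A(\omega v\omega)=\alpha X(v)$, $X^D(\omega v\omega)=X(v)\Lambda_0$ and $H(\omega v\omega)=\widehat H(v)+X(v)\eta$. Applying \eqref{eq:inv} to the pair $(u,\omega v\omega)$ gives, for all $u$ and $v$,
\[
\Tr\bigl[\widehat H(u)X(v)+X(u)\widehat H(v)\bigr]=0 .
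\]
By nondegeneracy, $X(u)=0$ implies $\widehat H(u)=0$. Hence $\widehat H(u)=\Theta(X(u))$ for a linear map $\Theta:\mathcal A\to\mathcal A$.

\paragraph{The local relations.}
Let
\[
R(u)=X^D(u)-X(u)\Lambda_0,\qquad B(v)=X^A(v)-\alpha X(v),\qquad\kappa=\eta+\Lambda_0\alpha .
\]
Expanding with \eqref{eq:H},
\[
\widehat H(uv)-\widehat H(u)X(v)-X(u)\widehat H(v)+X(u)\kappa X(v)=R(u)B(v).
\]
The left side depends only on $X(u)$ and $X(v)$, so it is unchanged when $u$ is replaced by $u\omega$. But $R(u\omega)=0$. Both sides therefore vanish for all $u$ and $v$.

The vanishing of the left side says that $Y\mapsto\Theta(Y)-\kappa Y$ is a derivation, equal to $K_1Y-YK_1$ for some $K_1$. Take one-letter words and put $K_0=K_1+\Lambda_0\alpha$. We obtain, as functions on $E$,
\begin{equation}\label{eq:loc}
XD=X\Lambda_0+R,\qquad XQ+\Lambda_0(XA)+R\alpha=K_0X-XK_0,
\end{equation}
together with $R(z)B(z')=0$ for all $z,z'\in E$.

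\paragraph{Construction of the solution.}
Let $\Pi$ be a projection whose kernel is spanned by the columns of all the $B(z)$. Then
\begin{equation}\label{eq:Pi}
R\Pi=R,\qquad \Pi(XA)=\Pi\alpha X .
\end{equation}
Define the block matrices
\[
M(z)=\begin{pmatrix}X(z)&R(z)\end{pmatrix},\quad
J=\begin{pmatrix}I\\0\end{pmatrix},\quad
\Lambda=\begin{pmatrix}\Lambda_0\\ \Pi\end{pmatrix},\quad
K=\begin{pmatrix}K_0\\ \Pi\alpha\end{pmatrix}.
\]
Since $MJ=X$, the weights are the given traces. As $R\Pi=R$, equation \eqref{eq:B1} and the upper block of \eqref{eq:B2} are the two identities \eqref{eq:loc}. The lower block of \eqref{eq:B2} is the second identity of \eqref{eq:Pi}. This proves (ii) and the first claim of (iii).

Finally, multiply that second identity by $x^{n(z)}$ and sum over $z$. Because $A$ is stochastic and raises the level by one, we get
\[
\Pi(xI-\alpha)T(x)=0 .
\]
If $\det T(x)\ne0$, then $\Pi(xI-\alpha)=0$, so $\Pi=0$ and $R=0$. In this case \eqref{eq:loc} is \eqref{eq:reg}.\qed

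\section{Complement to Section~\ref{sec:clock}: distinct service rates}\label{app:rates}

Take the data of Theorem~\ref{th:clock}(iii), with $\beta>0$ and all $\nu_c>0$. Choose a probability row $\zeta$ such that $\zeta s$ differs from every $s_j$, and let $P_\varepsilon=(1-\varepsilon)I+\varepsilon\one\zeta$. For $0<\varepsilon'<\varepsilon<1$, the matrix $P_\varepsilon P_{\varepsilon'}^{-1}$ is of the same form, and is stochastic with a positive diagonal. Pick small numbers
\[
\varepsilon_0>\varepsilon_{1,0}>\dots>\varepsilon_{1,d-1}>\varepsilon_{2,0}>\dots>0 .
\]
Let $P$ act on the phase by $P_{\varepsilon_0}$ at level $0$, and by $P_{\varepsilon_{n,c}}$ at level $n$ and clock $c$. Replace $A,D,Q$ by $PAP^{-1},PDP^{-1},PQP^{-1}$, and $M$ by $MP^{-1}$.

The result is again a queue. Row sums are preserved because $P\one=\one$. Arrivals and clock steps decrease $\varepsilon$, so their blocks are nonnegative. The other blocks are small perturbations of $S$, $G$, $s\beta$ and $s\nu_c$, whose transition rates are all positive. Every old transition keeps a positive rate, and \eqref{eq:reg} and \eqref{eq:T} are unchanged. The proof of Theorem~\ref{th:clock} therefore still applies. The service rate in state $(n,j,c)$ is now $(1-\varepsilon_{n,c})s_j+\varepsilon_{n,c}\,\zeta s$, and for small $\varepsilon_0$ these numbers are distinct within each level. Empty queues keep their labels, as in the two-speed model of~\cite{FLS}.

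\end{document}
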